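# When Transformers Can Filter Non-Linear Signals With Memory: Sharp Robustness and Sampling Thresholds for Every Hurst Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform approximation theorems for neural filters rest on Clark's robustness property: the optimal filter is a continuous function of the observed path in the uniform norm. We study this property for signals that solve a non-linear stochastic Volterra equation with Hurst index $H\in(0,1)$. It holds for all $H\ge 1/2$. For $H<1/2$ it fails at almost every path as soon as the sensed signal has random volatility, and for fractional Brownian signals it holds only if the sensor is affine. Nevertheless, the filter is locally Lipschitz in every Hölder norm of exponent greater than $1/2-H$, with no rough path lift. Consequently, transformers approximate it uniformly on $\beta$-Hölder balls precisely when $\beta>1/2-H$. We also find the optimal error attainable from $n$ samples of the observation. It is of order $n^{-2H-1/2}$ for $H<1/4$ and $n^{-1}$ for $H>1/4$. Thus $O(\varepsilon^{-2})$ samples give accuracy $\varepsilon$, however rough the signal is.

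## 1 Introduction

Many hidden quantities, from the volatility of an asset [1] to the position of a particle in a viscoelastic medium, are modelled by processes with memory. Stochastic filtering asks for the conditional law $\pi_t$ of such a *signal* $X_t$ given noisy *observations* $Y_{[0,t]}$. Since data are never recorded exactly, Clark [2] asked for a *robust representation*: a map $f_t$ on path space, continuous in the uniform norm, such that

$$f_t(Y)=\pi_t:=\mathbb P(X_t\in\cdot\mid Y_s,\ s\le t)\qquad\text{almost surely.}\tag{1}$$

Such a map exists when the sensed signal is a sufficiently integrable semimartingale independent of the observation noise [2, 3, 4]. With correlated noise it may not exist, and continuity is restored by lifting $Y$ to a rough path [5, 6]. Filtering equations with fractional noise were derived in [7], and systems with Volterra Gaussian noises are treated by rough path methods in [8].

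Robustness is also central to the approximation theory of neural filters. Horvath, Kratsios, Limmer and Yang [9] introduced a continuous-time transformer, the *Filterformer*. They used a stability estimate in the uniform norm to show that it approximates conditionally Gaussian filters, uniformly over certain finite-dimensional sets of paths. In their systems, memory enters through the observed path. This leaves open the following question.

*When the hidden signal itself has memory and the filter is not Gaussian, on which sets of paths can a transformer filter, and how much of the path must it read?*

We answer it for the system

$$X_t=X_0+\int_0^t (t-s)^{H-1/2}\big(b(X_s)\,ds+\sigma(X_s)\,dB_s\big),\tag{2}$$

$$Y_t=\int_0^t h(X_s)\,ds+W_t,\qquad 0\le t\le 1,\tag{3}$$

in any dimension and for every $H\in(0,1)$. For $H\ne1/2$, the signal is in general neither a Markov process nor a semimartingale.

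**Connections to Pathwise Integration and Time Discretization.** The likelihood of a path $y$ contains $\int h(X_s)\cdot dy_s$. The classical argument integrates this by parts, which requires a semimartingale. Young integration requires $y$ to have Hölder exponent above $1-H$, which excludes the observation paths when $H\le1/2$.

For diffusion signals, Picard [10] showed that $n$ samples of $Y$ determine the filter up to an error $O(1/n)$. For rough signals, a pathwise comparison suggests only $n^{-H}$. At the value $H\approx0.1$ reported in [1], accuracy $\varepsilon$ would then cost $\varepsilon^{-10}$ samples.

**Main Result.** There are two thresholds.

The first is $H=1/2$. Below it, Clark's problem generally has no solution, and the regularity required of the observed path is $1/2-H$ (Theorems 1 and 2). Observation paths always have more than this. For rough fractional Brownian signals, robustness in the uniform norm forces the sensor to be affine in the signal, as it is in [9].

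The second is $H=1/4$. Picard's rate persists above it, and below it the optimal rate is $n^{-2H-1/2}$ (Theorem 3). At $H=0.1$ the true cost is $\varepsilon^{-10/7}$ samples.

**Technical Contributions.** The proofs start from an expansion of the martingale representation of $h(X_t)$ whose remainder is smoother than the leading term (Proposition 1). We obtain it by rescaling the equation after conditioning on its forward curve, an object used by Viens and Zhang [11].

Several other ingredients have precedents. Conditioning gains half a derivative over Young's condition, as in Lê's stochastic sewing lemma [12]. Our counterexample uses a mixed normal limit of the type studied by Rootzén [13]. The sampling bound combines the Maurey–Pisier rotation [14] with integration by parts in directions that leave the observation fixed, an idea that goes back to Bismut and Michel [15]. Rates that stay above $1/2$ as $H\to0$ are also known for a different problem, the weak simulation error in rough volatility models [16].

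### 1.1 The Filterformer Model

The model of [9] has three phases. It encodes the path as a finite vector, processes that vector with a multi-layer perceptron (MLP), and decodes the result into a probability measure. Our positive results use only the positional part of its encoder, which samples the path. We replace its Gaussian decoder by a mixture decoder, as in [17]. Our impossibility result for uniform approximation applies to every continuous model.

### 1.2 Organization of Paper

Section 2 gives the assumptions and Section 3 the model. Section 4 states the results and reduces the first two to four propositions. Section 5 discusses limitations. Section 6 and the appendix contain the remaining proofs.

## 2 The Setting

### 2.1 Regularity Conditions on the Partially-Observed System

The processes $X,Y,B$ take values in $\mathbb R^{d_X},\mathbb R^{d_Y},\mathbb R^{d_B}$. The first assumption is in force throughout.

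**Assumption 1 (Dynamics).** The functions $b,\sigma,h$ are $C^2$ with bounded first and second derivatives, and $b,\sigma$ are bounded. The Brownian motions $B,W$ and the initial value $X_0$ are independent, and $\mathbb Ee^{c|X_0|^2}<\infty$ for some $c>0$.

The second is used only for negative results, at a fixed time $t\in(0,1]$.

**Assumption 2 (Random Sensor Volatility).** For some unit vector $w\in\mathbb R^{d_Y}$, the variable $\gamma(X_t)$ is not almost surely constant, where

$$\gamma(x):=|\sigma(x)^\top\nabla h(x)^\top w|^2 .$$

The function $\gamma$ is bounded and Lipschitz. We write

$$K(\tau)=\tau^{H-1/2}\mathbf 1_{\tau>0},\qquad \theta_s=h(X_s),\qquad G_s=\nabla h(X_s)\sigma(X_s).$$

Let $\mathcal F_r$ be generated by $X_0$ and $B_{[0,r]}$, let $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$, and let $\mathcal Y_t$ be generated by $Y_{[0,t]}$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$, while $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$ refer to integration in time. The Wasserstein distances are denoted by $\mathcal W_p$. Constants $C,c>0$ may change from line to line. They do not depend on $p$ when the dependence on $p$ is displayed.

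### 2.2 Source Spaces: Hölder Paths

Put $[y]_\alpha=\sup_{r<s}|y_s-y_r|/(s-r)^\alpha$. Let $\mathcal C^\alpha$ be the completion, under $[\cdot]_\alpha$, of the Lipschitz paths on $[0,1]$ that start at $0$. Thus $\mathcal C^0$ consists of all continuous paths starting at $0$, with the uniform topology.

We call $\alpha$ **admissible** if

$$\alpha=0\ \text{ when } H\ge\tfrac12,\qquad\qquad \tfrac12-H<\alpha<\tfrac12\ \text{ when } H<\tfrac12 .$$

The law of $Y$ is equivalent to Wiener measure. Hence, for admissible $\alpha$, it is carried by $\mathcal C^\alpha$ and charges every non-empty open subset of $\mathcal C^\alpha$.

For $0<\beta\le1$ and $\varrho>0$, the ball $\mathcal K_{\beta,\varrho}=\{y\in\mathcal C^0:[y]_\beta\le\varrho\}$ is compact in $\mathcal C^0$. If $\beta<1/2$, then $\mathbb P(Y\in\mathcal K_{\beta,\varrho})\to1$ as $\varrho\to\infty$.

## 3 The Model: The Filterformer

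**Definition 1.** A *Filterformer* with query times $t_1,\dots,t_n\in[0,1]$ is a map

$$\hat F(t,y)=\sum_{j=1}^M \operatorname{Softmax}\big(\hat f(t,y_{t\wedge t_1},\dots,y_{t\wedge t_n})\big)_j\,\delta_{x_j},$$

where $\hat f$ is a ReLU MLP and $x_1,\dots,x_M\in\mathbb R^{d_X}$.

It is causal and continuous in the uniform norm.

## 4 Main Results

**Theorem 1 (The Robustness Threshold).**

1. *Let $\alpha$ be admissible. There is a causal map $(t,y)\mapsto f_t(y)$ on $[0,1]\times\mathcal C^\alpha$ that is continuous for $\mathcal W_2$ and satisfies (1). For every $\varrho>0$,*
$$\sup_t\mathcal W_1\big(f_t(y),f_t(y')\big)\le C_\varrho\,[y-y']_\alpha\qquad\text{whenever }[y]_\alpha,[y']_\alpha\le\varrho .$$
*The same bound holds in total variation.*

2. *Let $H<1/2$ and let Assumption 2 hold at $t$. Every Borel map satisfying (1) is discontinuous at almost every observation path, for the uniform norm on paths and the weak topology on measures.*

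3. *Let $H<1/2$, $b=0$, and let $\sigma$ be constant with $\sigma\sigma^\top$ invertible. For $t>0$, a robust representation in the uniform norm exists if and only if $h$ is affine.*

**Theorem 2 (When Filterformers Can Approximate the Optimal Filter).**

1. *Suppose either that $H\ge1/2$ and $\mathcal K\subset\mathcal C^0$ is compact, or that $H<1/2$ and $\mathcal K=\mathcal K_{\beta,\varrho}$ with $\beta>1/2-H$. For every $\varepsilon>0$, some Filterformer satisfies*
$$\sup_{t\in[0,1],\,y\in\mathcal K}\mathcal W_2\big(f_t(y),\hat F(t,y)\big)<\varepsilon .$$

2. *Let $0<\beta\le1/2-H$, let $\varrho>0$, and let Assumption 2 hold at $t$. There is $c>0$ such that every weakly continuous map $F$ from $\mathcal C^0$ to probability measures satisfies*
$$\mathbb P\big(Y\in\mathcal K_{\beta,\varrho},\ \mathcal W_1(\pi_t,F(Y))>c\big)>0 .$$

For the last theorem, define on $(0,1]$

$$\omega(\delta)=\begin{cases}\delta^{2H+1/2},&H<1/4,\\ \delta\log(e/\delta),&H=1/4,\\ \delta,&H>1/4.\end{cases}$$

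**Theorem 3 (The Optimal Encoding Rate).**

1. *Let $\pi^n_t=\mathbb P(X_t\in\cdot\mid Y_{t\wedge j/n},\,1\le j\le n)$. For every $p<\infty$,*
$$\sup_t\|\mathcal W_1(\pi_t,\pi_t^n)\|_p\le C\,\omega(1/n).$$
*The same bound is attained by a Filterformer with query times $j/n$.*

2. *Let $H<1/2$ and let Assumption 2 hold at $t$. Every estimator $\hat\pi$ that is a Borel function of $n$ linear features $\int_0^tg_j\cdot dY$, with deterministic $g_j\in L^2$, satisfies*
$$\|\mathcal W_1(\pi_t,\hat\pi)\|_2\ge c\,n^{-2H-1/2}.$$

3. *Let $H>1/4$, let $X_0$ be deterministic, and suppose that $h(X_t)$ is not almost surely constant. Every Borel function $\hat\pi$ of the values of $Y$ at $n$ deterministic times in $[0,t]$ satisfies $\|\mathcal W_1(\pi_t,\hat\pi)\|_2\ge c/n$.*

*The constants do not depend on $n$, the features, the times or the estimator.*

**Table 1.** Summary, under the non-degeneracy conditions of the theorems.

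| Hurst index | Robust in the uniform norm | Locally Lipschitz in | Optimal error from $n$ samples |
|---|---|---|---|
| $0<H<1/4$ | no | $\mathcal C^\alpha$, $\alpha>1/2-H$ | $n^{-2H-1/2}$ |
| $H=1/4$ | no | $\mathcal C^\alpha$, $\alpha>1/4$ | between $n^{-1}$ and $n^{-1}\log n$ |
| $1/4<H<1/2$ | no | $\mathcal C^\alpha$, $\alpha>1/2-H$ | $n^{-1}$ |
| $1/2\le H<1$ | yes | $\mathcal C^0$ | $n^{-1}$ |

### 4.1 Proof Overview

The first proposition takes the place of Itô's formula.

**Proposition 1 (Expansion of the Sensed Signal).** *There is an $\mathcal F_r$-measurable kernel $k(s,r)$ such that, for $0\le a\le s\le1$,*

$$\theta_s=\mathbb E_a\theta_s+\int_a^sk(s,r)\,dB_r,\qquad k(s,r)=K(s-r)G_r+R(s,r).\tag{4}$$

*The maps $s\mapsto\mathbb E_r\theta_s$ and $s\mapsto R(s,r)$ have versions that are locally absolutely continuous on $(r,1]$. For $\tau=s-r$ and $p\ge2$,*

$$\|\partial_s\mathbb E_r\theta_s\|_p\le C\sqrt p\,\tau^{H-1},\qquad \|R(s,r)\|_p+\tau\|\partial_sR(s,r)\|_p\le C\sqrt p\,\tau^{2H-1/2}.\tag{5}$$

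*Moreover, $m_s:=\mathbb E_0\theta_s$ satisfies $|\dot m_s|\le C(s^{2H-1}+s^{H-1/2})$.*

For a Lipschitz path $y$, put $\xi_t(y)=\int_0^t\theta_s\cdot dy_s$.

**Proposition 2 (Integration Below Young's Threshold).** *For admissible $\alpha$ there is $\eta>0$ such that*

$$\|\xi_t(y)\|_p\le Cp^{1-\eta}[y]_\alpha\qquad(p\ge2,\ 0\le t\le1),$$

*where the seminorm may be taken over $[0,t]$. Hence $\xi_t$ extends linearly to $\mathcal C^\alpha$, and $\mathbb Ee^{|\xi_t(y)|}$ is bounded on bounded sets, uniformly in $t$.*

The obstruction comes from small, fast oscillations. Fix a compact interval $I=[t_0,t_1]\subset(0,t)$ and a non-zero $\psi\in C_c^\infty((0,1))$. Let $E_N$ be the span of the $N$ paths

$$s\mapsto\psi\big(N(s-t_0)/|I|-j\big)\,w,\qquad 0\le j<N.$$

**Proposition 3 (The Effect of Fast Oscillations).** *Let $H<1/2$. For infinitely many $N$, let $z_N\in E_N$ satisfy $\|\dot z_N\|_{L^2}=N^{H+1/2}$. Then $\limsup_N\mathbb Ee^{\lambda|\xi_t(z_N)|}<\infty$ for every $\lambda$. There are a subsequence and a non-zero finite measure $\nu$ on $I$ such that, for every $\mathcal F_1$-measurable random vector $A$,*

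$$\big(A,\xi_t(z_N)\big)\Rightarrow\big(A,\sqrt\Sigma\,\mathcal N\big),\qquad \Sigma=\int_I\gamma(X_r)\,\nu(dr),$$

*where $\mathcal N$ is a standard normal variable independent of $\mathcal F_1$.*

The last ingredient is a routine form of universal approximation.

**Proposition 4 (Approximation Capacity).** *Let $\mathcal K\subset\mathcal C^0$ be compact, and let $F$ be a $\mathcal W_2$-continuous map on $[0,1]\times\mathcal K$. Suppose that $F(t,y)$ depends only on $t$ and $(y_{t\wedge s})_{s\in S}$, for some $S\subset[0,1]$. Then $F$ is a uniform limit of Filterformers with query times in $S$. If all values of $F$ are supported in one closed ball, the atoms can be chosen in that ball.*

**Proof of Theorem 1, parts 1 and 2.** For $y\in\mathcal C^\alpha$, tilt the law of $(X_0,B)$ by the weight

$$\exp\Big(\xi_t(y)-\tfrac12\int_0^t|\theta_s|^2ds\Big)$$

and normalize. Write $\mathbb E^y$ and $\operatorname{Cov}^y$ for expectation and covariance under the tilted law, and let $f_t(y)$ be the corresponding law of $X_t$.

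By Jensen's inequality, the normalizing constant is bounded below on bounded sets. Proposition 2 and the inequality $|e^u-e^v|\le|u-v|(e^u+e^v)$ show that the tilted density, as an element of $L^2(\mathbb P)$, is Lipschitz in $y$ on bounded sets. This gives both Lipschitz estimates. The map $t\mapsto\xi_t(y)$ is continuous in every $L^p$, by approximation with Lipschitz paths. Joint continuity follows.

Let $\mathbb Q$ be the reference measure, under which $Y$ is a Brownian motion independent of $(X_0,B)$. The dyadic linear interpolations $Y^{(j)}$ converge to $Y$ in $\mathcal C^\alpha$ almost surely. Also, $\xi_t(Y^{(j)})$ converges to the Itô integral $\int_0^t\theta\cdot dY$ in $L^2(\mathbb Q)$. Thus $\xi_t(y)$ is that integral for almost every $y$, and (1) is the Kallianpur–Striebel formula [18]. This proves part 1.

For part 2, fix $y\in\mathcal C^\alpha$. The tilted law is equivalent to the original one, so $\gamma(X_t)$ has positive variance under it. By continuity, we may choose $I$ so close to $t$ that $\operatorname{Cov}^y(\gamma(X_t),\gamma(X_r))>0$ for all $r\in I$.

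Let $z_N$ be the sum of the basis paths of $E_N$, normalized as in Proposition 3. Then

$$[z_N]_\beta\le CN^{\beta+H-1/2}\qquad(0\le\beta\le1).\tag{6}$$

In particular, $z_N\to0$ uniformly. Along a subsequence, Proposition 3 gives

$$f_t(y+\lambda z_N)(\gamma)=\frac{\mathbb E^y[\gamma(X_t)e^{\lambda\xi_t(z_N)}]}{\mathbb E^y[e^{\lambda\xi_t(z_N)}]}\longrightarrow\frac{\mathbb E^y[\gamma(X_t)e^{\lambda^2\Sigma/2}]}{\mathbb E^y[e^{\lambda^2\Sigma/2}]}.\tag{7}$$

The derivative of the limit with respect to $\lambda^2$ at zero is $\frac12\operatorname{Cov}^y(\gamma(X_t),\Sigma)>0$. So the limit differs from $f_t(y)(\gamma)$ for all small $\lambda>0$.

Any other version $\tilde f$ agrees with $f_t$ on a dense subset of $\mathcal C^\alpha$. Suppose that $\tilde f$ were continuous at $y$ in the uniform norm. By part 1, we would then have $f_t(y_N)(\gamma)\to\tilde f(y)(\gamma)$ whenever $y_N\in\mathcal C^\alpha$ tends to $y$ uniformly. The two sequences $y_N=y$ and $y_N=y+\lambda z_N$ contradict this. ∎

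**Proof of Theorem 2.** If $H<1/2$, choose an admissible $\alpha<\beta$. On $\mathcal K_{\beta,\varrho}$, the uniform topology agrees with that of $\mathcal C^\alpha$. Part 1 therefore follows, in both cases, from Theorem 1 and Proposition 4.

For part 2, use (7) at $y=0$. By (6), we can fix $\lambda>0$ so small that $[\lambda z_N]_\beta<\varrho$ for all $N$ and the limit in (7) differs from $f_t(0)(\gamma)$ by some $d>0$.

Since $F(\lambda z_N)(\gamma)\to F(0)(\gamma)$, the difference $|F(y)(\gamma)-f_t(y)(\gamma)|$ exceeds $d/3$ either at $y=0$ or at some $y=\lambda z_N$. It still does so on a $\mathcal C^\alpha$-neighbourhood of that path, for admissible $\alpha$. Since $\alpha>\beta$, a small such neighbourhood lies in $\mathcal K_{\beta,\varrho}$, and it has positive probability. Finally, $\gamma$ is Lipschitz. ∎

Part 3 of Theorem 1 and Theorem 3 are proved in Section 6.

## 5 Discussion and Future Work

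Formula (7) explains the loss of robustness. A uniformly small oscillation in the data is read by the filter as evidence that the sensed signal was volatile. The posterior therefore moves towards states where $\gamma$ is large.

Theorem 3 shows that, for rough signals under Assumption 2, no linear encoder of fixed dimension is lossless on actual observation paths. For $H<1/4$, uniform sampling already has the best rate among all linear encoders.

Some cases remain open. At $H=1/4$ our bounds differ by a logarithm. The lower bounds of Theorem 3 do not cover adaptive or non-linear encoders, such as the similarity scores of [9]. When $H<1/2$ and Assumption 2 fails, we decide uniform-norm robustness only in the setting of Theorem 1(3). We do not treat correlated noise or feedback from $Y$, so our systems complement those of [9] and do not contain them.

## 6 Proofs

We use two standard estimates. For adapted $u$ and $p\ge2$ (see [19]),

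$$\Big\|\int u_r\,dB_r\Big\|_p\le C\sqrt p\,\Big(\int\|u_r\|_p^2\,dr\Big)^{1/2}.\tag{8}$$

The same bound holds for $\int u_r\,dr$ by Cauchy–Schwarz. Next, let $\chi\ge0$ be integrable on $[0,1]$, let $a\ge0$, and let $\kappa$ be either $1$ or $K^2$. Then

$$\chi\le a\kappa+CK^2*\chi\quad\Longrightarrow\quad\chi\le C'a\kappa.\tag{9}$$

This follows by iteration, because $(K^2)^{*j}(u)=\Gamma(2H)^ju^{2Hj-1}/\Gamma(2Hj)$.

The usual Picard iteration, with (8) and (9), gives a unique continuous solution of (2) and its Malliavin differentiability in $B$; see [20] and [21, §2.2]. For $r<s$, and with $\sigma_l$ the columns of $\sigma$,

$$D_rX_s=K(s-r)\sigma(X_r)+\int_r^sK(s-v)\Big(\nabla b(X_v)D_rX_v\,dv+\sum_l\nabla\sigma_l(X_v)D_rX_v\,dB^l_v\Big).\tag{10}$$

Estimate (8) also gives $\|\theta_s\|_p\le C\sqrt p$ and $\|X_s-X_r\|_p\le C\sqrt p\,|s-r|^H$. Finally, we record that

$$\int_0^1\tau^{2H-3/2}\min(\tau,\delta)\,d\tau\le C\omega(\delta).\tag{11}$$

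### 6.1 Expansion of the Sensed Signal: Proof of Proposition 1

The Clark–Ocone formula [21] gives the representation (4) with $k(s,r)=\mathbb E_r[\nabla h(X_s)D_rX_s]$. It remains to estimate this kernel.

*Step 1: An equation on the unit interval.* Let $g:[0,1]\to\mathbb R^{d_X}$ be continuous, let $a=(a_1,a_2)\in[0,1]\times[-1,1]$, and let $\tilde B$ be a Brownian motion. Solve

$$U_u=g(u)+\int_0^uK(u-v)\big(a_1b(U_v)\,dv+a_2\sigma(U_v)\,d\tilde B_v\big),$$

$$V_u=K(u)\,\mathrm{Id}+\int_0^uK(u-v)\Big(a_1\nabla b(U_v)V_v\,dv+a_2\sum_l\nabla\sigma_l(U_v)V_v\,d\tilde B_v^l\Big).$$

Define $\Phi(g,a)=\mathbb Eh(U_1)$ and $\Psi(g,a)=\mathbb E[\nabla h(U_1)V_1]$.

Take a second input $(g',a')$ and put $d=\|g-g'\|_\infty+|a-a'|$. Applying (8) and (9) successively gives

$$\|U_u-U_u'\|_4\le Cd,\qquad\|V_u\|_4\le CK(u),\qquad\|V_u-V'_u\|_2\le CdK(u).$$

In the last estimate, the squared forcing term is at most $Cd^2K^2*K^2\le Cd^2K^2$. Hence $\Phi$ and $\Psi$ are Lipschitz in $(g,a)$.

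Now let $U^\pm$ correspond to $a_2\pm\epsilon$. The second differences of the coefficients are bounded by

$$C\big(|U^+-2U+U^-|+|U^+-U|^2+|U^--U|^2+\epsilon^2\big).$$

So (9) gives $\|U^+_u-2U_u+U^-_u\|_2\le C\epsilon^2$. It follows that the second differences of $\Phi$ in $a_2$ are $O(\epsilon^2)$, and therefore that $\partial_{a_2}\Phi$ is Lipschitz in $a_2$. Replacing $\tilde B$ by $-\tilde B$ shows that $\Phi$ is even in $a_2$. Consequently,

$$|\partial_{a_2}\Phi(g,a)|\le C|a_2|.\tag{12}$$

*Step 2: The forward curve.* Fix $r$ and, for $v\in[0,1]$, put

$$Z(v)=X_0+\int_0^rK(r+v-s)\big(b(X_s)\,ds+\sigma(X_s)\,dB_s\big).$$

This curve is smooth for $v>0$. By (8),

$$\|Z'(v)\|_p+v\|Z''(v)\|_p\le C\sqrt p\,v^{H-1}.$$

The right side is integrable at zero. Thus $Z$ is continuous at zero, with $Z(0)=X_r$, and $vZ'(v)\to0$. Moreover,

$$M(\tau):=\sup_{0<v\le\tau}v|Z'(v)|\le\int_0^\tau\big(|Z'(v)|+v|Z''(v)|\big)\,dv,$$

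so $\|M(\tau)\|_p\le C\sqrt p\,\tau^H$. The rescaled curves $g_\tau(u)=Z(\tau u)$ satisfy

$$\|g_{\tau'}-g_\tau\|_\infty\le\int_\tau^{\tau'}M(\lambda)\,\frac{d\lambda}{\lambda}\qquad(0\le\tau\le\tau').\tag{13}$$

*Step 3: Rescaling.* Put $a_\tau=(\tau^{H+1/2},\tau^H)$ and $\tilde B_u=\tau^{-1/2}(B_{r+\tau u}-B_r)$. This Brownian motion is independent of $\mathcal F_r$. By (2), (10) and uniqueness, the input $(g_\tau,a_\tau)$ gives

$$X_{r+\tau u}=U_u,\qquad D_rX_{r+\tau u}=K(\tau)V_u\,\sigma(X_r).$$

Therefore

$$\mathbb E_r\theta_{r+\tau}=\Phi(g_\tau,a_\tau),\qquad k(r+\tau,r)=K(\tau)\Psi(g_\tau,a_\tau)\sigma(X_r).$$

By Step 1 and (13), both $\Phi(g_\tau,a_\tau)$ and $\Psi(g_\tau,a_\tau)$ are absolutely continuous in $\tau$. Their derivatives are bounded by $C(M(\tau)/\tau+\tau^{H-1})$, whose $L^p$ norm is at most $C\sqrt p\,\tau^{H-1}$. Since $\Psi(g_0,a_0)=\nabla h(X_r)$, we have

$$R(r+\tau,r)=K(\tau)\big(\Psi(g_\tau,a_\tau)-\Psi(g_0,a_0)\big)\sigma(X_r),$$

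and (5) follows.

When $r=0$, the curve $g_\tau$ is the constant $X_0$. The bound on $\dot m$ then follows from (12) and Lipschitz continuity in $a_1$. ∎

### 6.2 Integration Below Young's Threshold: Proof of Proposition 2

Let $y$ be Lipschitz and let $[a,a']\subset[0,t]$. By (4) and stochastic Fubini,

$$\int_a^{a'}\theta_s\cdot dy_s=\int_a^{a'}\mathbb E_a\theta_s\cdot dy_s+\int_a^{a'}\big(G_r^\top q(r)+\tilde q(r)\big)\cdot dB_r,\tag{14}$$

where

$$q(r)=\int_r^{a'}K(s-r)\,dy_s,\qquad \tilde q(r)=\int_r^{a'}R(s,r)^\top dy_s .$$

Integrate by parts against $y_s-y_r$. The boundary terms at $s=r$ vanish, and we obtain

$$|q(r)|\le K(a'-r)|y_{a'}-y_r|+|H-\tfrac12|\int_r^{a'}(s-r)^{H-3/2}|y_s-y_r|\,ds,$$

$$\|\tilde q(r)\|_p\le C\sqrt p\Big((a'-r)^{2H-1/2}|y_{a'}-y_r|+\int_r^{a'}(s-r)^{2H-3/2}|y_s-y_r|\,ds\Big).\tag{15}$$

For admissible $\alpha$, these give

$$|q(r)|\le C[y]_\alpha,\qquad \|\tilde q(r)\|_p\le C\sqrt p\,(a'-a)^\zeta[y]_\alpha,\qquad \zeta:=2H-\tfrac12+\alpha>0.$$

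Another integration by parts and (5) bound the $L^p$ norm of the first term on the right of (14) by $C\sqrt p\,[y]_\alpha$.

Divide $[0,t]$ into $J$ equal intervals and add the identities (14). The stochastic integrals combine into a single one, so (8) yields

$$\|\xi_t(y)\|_p\le C\big(J\sqrt p+pJ^{-\zeta}\big)[y]_\alpha .$$

Choose $J=\lceil p^{1/(2+2\zeta)}\rceil$. This gives the claim with $\eta=\zeta/(2+2\zeta)$. The exponential bound follows by summing the exponential series. ∎

### 6.3 Fast Oscillations: Proof of Proposition 3

We identify $z_N$ with its scalar coefficient along $w$. The basis paths have disjoint supports. Hence the homogeneous Sobolev norms of $z_N$ of orders $j=0,1,2$ equal $c_jN^{j+H-1/2}$, with $c_j>0$. These norms are log-convex in the order. The norm of order $1/2-H$ is therefore bounded above and away from zero.

*Step 1: The leading term.* Apply (14) on $[0,t]$, and write

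$$q_N(r)=\int_r^\infty K(s-r)\dot z_N(s)\,ds,\qquad M_N=\int_0^tq_N(r)\,(G_r^\top w)\cdot dB_r .$$

We have $\|z_N(\cdot+\tau)-z_N\|_{L^2}\le CN^{H+1/2}\min(\tau,1/N)$, and the support of $z_N$ stays away from $0$ and $t$. Thus (8), (11), (15) and the bound on $\dot m$ give

$$\|\xi_t(z_N)-M_N\|_p\le Cp\,N^{H+1/2}\omega(1/N).\tag{16}$$

The factor $N^{H+1/2}\omega(1/N)$ tends to zero because $H<1/2$.

*Step 2: The deterministic integrand.* Viewed on $\mathbb R$, the function $q_N$ has a Fourier transform of modulus $\Gamma(H+\frac12)|\upsilon|^{1/2-H}|\hat z_N(\upsilon)|$ at frequency $\upsilon$. So $\|q_N\|_{L^2(\mathbb R)}$ is bounded above and away from zero. Since $z_N\to0$ in $L^2$, we also have $q_N\to0$ weakly.

The function $q_N$ vanishes to the right of $t_1$. For $r<t_0$, it satisfies $|q_N(r)|\le C\|z_N\|_{L^2}(t_0-r)^{H-3/2}$. Hence, along a subsequence, the measures $q_N^2\,dr$ converge weakly to a non-zero finite measure $\nu$ on $I$.

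The quadratic variation of $M_N$ is bounded by a deterministic constant. Together with (16), this proves the exponential bound.

*Step 3: The limit.* Take a partition $(r_i)$ of $[0,t]$ that avoids the atoms of $\nu$, and replace $G_r$ by $G_{r_i}$ on $[r_i,r_{i+1})$. This changes $M_N$ in $L^2$ by at most $C(\text{mesh})^H$, uniformly in $N$.

The vectors $\int_{r_i}^{r_{i+1}}q_N\,dB$ are jointly Gaussian with $B$ and independent of $X_0$. Their covariances with $B$ tend to zero, and their own covariances tend to $\nu([r_i,r_{i+1}))\,\mathrm{Id}$. They therefore converge, jointly with any $\mathcal F_1$-measurable vector, to independent Gaussian vectors that are independent of $\mathcal F_1$.

The modified integral thus has a mixed normal limit with variance $\sum_i\gamma(X_{r_i})\,\nu([r_i,r_{i+1}))$. Letting the mesh tend to zero completes the proof. ∎

### 6.4 Fractional Brownian Signals: Proof of Theorem 1, Part 3

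Suppose that a robust representation exists. The law of $X_t$ has full support, so part 2 shows that each $|\sigma^\top\nabla h_i|$ is constant. If this constant is non-zero, a linear change of variables gives $|\nabla h_i|\equiv1$.

Then $\nabla^2h_i\,\nabla h_i=0$, so the gradient lines are straight. With $v=\nabla h_i(x)$, this means that $h_i(x+\lambda v)=h_i(x)+\lambda$ for all real $\lambda$. Hence, for every $x'$,

$$|h_i(x')-h_i(x)-\lambda|\le|x'-x-\lambda v| .$$

Letting $\lambda\to\pm\infty$ gives $h_i(x')=h_i(x)+v\cdot(x'-x)$. So $h$ is affine.

Conversely, let $h(x)=Ax+h(0)$ and let $y$ be Lipschitz. Then $\xi_t(y)-h(X_0)\cdot y_t$ is a Wiener integral in $B$. By the Cameron–Martin theorem, $f_t(y)(\varphi)$ is proportional to

$$\mathbb E\Big[\varphi(X_t+v_t)\exp\Big(h(X_0)\cdot y_t-\tfrac12\int_0^t|h(X_s+v_s)|^2ds\Big)\Big],$$

where

$$v_s=\sigma\sigma^\top A^\top\int_0^t\Theta(s,u)\,dy_u,\qquad \Theta(s,u)=\int_0^{s\wedge u}K(s-r)K(u-r)\,dr .$$

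Since $K$ decreases on $(0,\infty)$, the bounded function $\Theta(s,\cdot)$ increases on $[0,s]$ and decreases on $[s,1]$. Integration by parts gives $\|v\|_\infty\le C\|y\|_\infty$. The displayed formula therefore extends continuously to $\mathcal C^0$, and the extension agrees with $f_t$ on $\mathcal C^\alpha$. ∎

### 6.5 The Sampling Rate: Proof of Theorem 3, Part 1

Let $L_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal Y_t$. Jensen's inequality gives

$$L_t\ge\exp\Big(\int_0^t\mathbb E\theta_s\cdot dY_s-\tfrac12\mathbb E\|\theta\|_{L^2}^2\Big),\qquad \mathbb E_{\mathbb Q}L_t^{1+\epsilon}\le\mathbb Ee^{\epsilon(1+\epsilon)\|\theta\|^2_{L^2}/2}.$$

So $L_t$ has all negative moments, and a moment of order $1+\epsilon$ for small $\epsilon>0$. By Hölder's inequality, there is $\varkappa<\infty$ such that, for $1\le p<p'$,

$$\|A\|_{L^p(\mathbb Q)}\le C\|A\|_{p'},\qquad\|A\|_p\le C\|A\|_{L^{\varkappa p}(\mathbb Q)}.\tag{17}$$

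These bounds are uniform in $t$. They hold for any function $A$ of $Y_{[0,t]}$ and of independent auxiliary randomness.

Define the random kernel

$$\Xi(s,v)=\int_0^{s\wedge v}K(s-r)\,\sigma(X_r)\,k(v,r)^\top dr .$$

The first lemma shows that the sensitivity of the filter is governed by $m$ and $\Xi$. The second shows that these are much smoother than $\theta$.

**Lemma 1 (Sensitivity of the Filter).** *Let $g\in L^2([0,t];\mathbb R^{d_Y})$ be deterministic, or random and independent of $(X_0,B,W)$. For $p\ge2$,*

$$\Big\|\sup_\varphi\big|\operatorname{Cov}^Y(\varphi(X_t),\langle\theta,g\rangle)\big|\Big\|_p\le C\Big(\|\langle m,g\rangle\|_{2p}+\sup_{s\le t}\Big\|\int_0^t\Xi(s,v)g_v\,dv\Big\|_{2p}\Big),$$

*where $\varphi$ ranges over any countable family of $C^1$, $1$-Lipschitz functions.*

*Proof.* Condition on $g$. By (4),

$$\langle\theta,g\rangle=\langle m,g\rangle+\int_0^tu_r\cdot dB_r,\qquad u_r=\int_r^tk(v,r)^\top g_v\,dv .$$

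The process $u$ is adapted. Put $J_s=\int_0^sD_rX_s\,u_r\,dr$. By (10) and stochastic Fubini,

$$J_s=\int_0^t\Xi(s,v)g_v\,dv+\int_0^sK(s-v)\Big(\nabla b(X_v)J_v\,dv+\sum_l\nabla\sigma_l(X_v)J_v\,dB_v^l\Big).$$

By (8) and (9), $\sup_s\|J_s\|_{2p}$ is bounded by a constant times the last term in the statement.

Now differentiate on the Wiener space of $(B,W)$ in the adapted direction $(u,-\nabla h(X)J)$. The derivative of $X_s$ is $J_s$. The derivative of every $Y_s$ is zero, since the two contributions in (3) cancel. Put $S=\int_0^t(\nabla h(X_s)J_s)\cdot dW_s$. Malliavin integration by parts [21], tested against smooth cylindrical functions of $Y$, gives

$$\mathbb E\Big[\varphi(X_t)\Big(\int_0^tu\cdot dB-S\Big)\,\Big|\,\mathcal Y_t\Big]=\mathbb E[\nabla\varphi(X_t)\cdot J_t\mid\mathcal Y_t].$$

Subtract $\pi_t(\varphi)$ times the same identity for the constant function $1$. This yields

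$$\operatorname{Cov}^Y(\varphi(X_t),\langle\theta,g\rangle)=\mathbb E\big[\nabla\varphi(X_t)\cdot J_t+(\varphi(X_t)-\pi_t(\varphi))(\langle m,g\rangle+S)\mid\mathcal Y_t\big].$$

For every $1$-Lipschitz $\varphi$, we have $|\varphi(X_t)-\pi_t(\varphi)|\le|X_t|+\mathbb E[|X_t|\mid\mathcal Y_t]$. Hölder's inequality and (8) finish the proof. ∎

**Lemma 2 (Regularity of the Kernel).** *For $p\ge2$, $s\in[0,1]$ and $0<\delta\le1$,*

$$\int_0^{1-\delta}\Big(\|m_{v+\delta}-m_v\|_p^2+\|\Xi(s,v+\delta)-\Xi(s,v)\|_p^2\Big)dv\le C\omega(\delta)^2 .$$

*Proof.* The estimate for $m$ follows by integrating the bound on $\dot m$ in Proposition 1. Write $\Xi=\Xi_1+\Xi_2$ according to the two terms of $k$ in (4).

*The remainder.* Extend $R$ by zero to negative lags. By (5), the quantity $\|R(r+\tau+\delta,r)-R(r+\tau,r)\|_p$ is bounded by a constant times

$$(\tau+\delta)^{2H-1/2}+|\tau|^{2H-1/2}\quad\text{for }|\tau|<\delta,\qquad\qquad\delta\,\tau^{2H-3/2}\quad\text{for }\delta\le\tau\le1.$$

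By (11), this bound has integral at most $C\omega(\delta)$. Since $K\in L^2(0,1)$ and $\sigma$ is bounded, Young's convolution inequality gives the estimate for $\Xi_2$.

*The leading term.* Put $A(r)=K(s-r)\mathbf 1_{(0,s)}(r)\,\sigma(X_r)G_r^\top$ and $K_\delta(\tau)=K(\tau+\delta)-K(\tau)$. Then

$$\Xi_1(s,v+\delta)-\Xi_1(s,v)=\int_{-\delta}^1K_\delta(\tau)A(v-\tau)\,d\tau,\qquad\int_{-\delta}^1K_\delta=\int_1^{1+\delta}K\le C\delta .$$

If $H\ge1/2$, then $K_\delta\ge0$, and Young's inequality suffices.

Suppose that $H<1/2$. The deterministic factor of $A$ has $L^2$ modulus of continuity $O(|\tau|^H)$, uniformly in $s$. The random factor is bounded and $H$-Hölder in $L^p$. Thus

$$\int_{\mathbb R}\|A(v-\tau)-A(v)\|_p^2\,dv\le C|\tau|^{2H}.$$

Subtract and add $A(v)$ inside the convolution. By Minkowski's inequality, the required norm is at most

$$C\delta+C\int_{-\delta}^1|K_\delta(\tau)|\,|\tau|^H\,d\tau\le C\Big(\delta+\delta^{2H+1/2}+\delta\int_\delta^1\tau^{2H-3/2}d\tau\Big)\le C\omega(\delta).\qquad∎$$

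**Proof of Theorem 3, part 1.** We may assume that $p\ge2$.

*Step 1: Resampling the bridges.* Work on $[0,t]$ under $\mathbb Q$. Write $Y=\bar Y+Z$, where $\bar Y$ is the linear interpolation of the samples and $Z$ is a concatenation of independent Brownian bridges. Let $Z'$ be an independent copy of $Z$, and put

$$Y^\vartheta=\bar Y+Z\cos\vartheta+Z'\sin\vartheta .$$

For each $\vartheta$, the pair $(Y^\vartheta,\partial_\vartheta Y^\vartheta)$ has the law of $(Y,Z')$. Proposition 2 permits differentiation of the tilted expectation:

$$\partial_\vartheta f_t(Y^\vartheta)(\varphi)=\operatorname{Cov}^{Y^\vartheta}\big(\varphi(X_t),\xi_t(\partial_\vartheta Y^\vartheta)\big).$$

Let $\varphi$ range over a countable family of $C^1$, $1$-Lipschitz functions that determines $\mathcal W_1$. Integrating over $\vartheta\in[0,\pi/2]$ gives

$$\big\|\mathcal W_1(f_t(Y),f_t(\bar Y+Z'))\big\|_{L^p(\mathbb Q)}\le\frac\pi2\Big\|\sup_\varphi\big|\operatorname{Cov}^Y(\varphi(X_t),\xi_t(Z'))\big|\Big\|_{L^p(\mathbb Q)}.\tag{18}$$

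*Step 2: Estimating the derivative.* Let $P$ be the orthogonal projection onto functions that are constant on the sampling cells. The linear interpolations of $Z'$ on dyadic refinements of these cells converge to $Z'$ in $\mathcal C^\alpha$. Let $g$ be the derivative of one such interpolation. For deterministic $\chi$, the variable $\langle\chi,g\rangle$ is centred Gaussian with variance at most $\|\chi-P\chi\|_{L^2}^2$.

On each cell $J$,

$$\int_J|\chi-P\chi|^2=\frac1{|J|}\int_0^{|J|}\int_{\{v:\ v,\,v+\delta\in J\}}|\chi(v+\delta)-\chi(v)|^2\,dv\,d\delta .$$

All cells except possibly the last have length $1/n$. Apply this identity to $m$ and $\Xi(s,\cdot)$, conditionally on $\mathcal F_1$. Minkowski's inequality and Lemma 2 then bound the right side of Lemma 1 by $C\omega(1/n)$.

By Fatou's lemma and (17), both sides of (18) are at most $C\omega(1/n)$, for every $p$.

*Step 3: Returning to $\mathbb P$.* Let $\bar\pi$ be the average of $f_t(\bar Y+Z')$ over $Z'$. It depends only on the samples. Convexity of $\mathcal W_1$ and (17) give $\|\mathcal W_1(\pi_t,\bar\pi)\|_p\le C\omega(1/n)$. Since $\pi_t^n=\mathbb E[\pi_t\mid\bar Y]$, convexity also gives

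$$\mathcal W_1(\pi^n_t,\bar\pi)\le\mathbb E[\mathcal W_1(\pi_t,\bar\pi)\mid\bar Y].$$

The bound for $\pi^n_t$ follows, with a constant independent of $t$.

*Step 4: The network.* The measure $\pi^n_t$ is the law of $X_t$ under the normalized weight

$$\exp\sum_J\big(\bar\theta_J\cdot y_J-\tfrac12|J|\,|\bar\theta_J|^2\big),$$

evaluated at $y=Y$. Here $\bar\theta_J$ is the average of $\theta$ over the cell $J$, and $y_J$ is the increment of $y$ over $J$. This defines a $\mathcal W_2$-continuous function of $(t,y)$.

Push this measure forward by the projection onto a ball of radius $\varrho$. The resulting error is at most $\sup_t\|(|X_t|-\varrho)^+\|_p$, which is below $\omega(1/n)$ for large $\varrho$. Next choose a compact $\mathcal K$ with $2\varrho\,\mathbb P(Y\notin\mathcal K)^{1/p}\le\omega(1/n)$. Proposition 4, applied on $\mathcal K$ with accuracy $\omega(1/n)$, provides the Filterformer. ∎

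### 6.6 Optimality: Proof of Theorem 3, Parts 2 and 3

Let $\varphi$ and $z$ be Lipschitz. Differentiate the Cameron–Martin formula for $\mathbb E_{\mathbb Q}f_t(Y+\lambda z)(\varphi)$ once and twice at $\lambda=0$. With $T(g)=\int_0^tg\cdot dY$, this gives

$$\mathbb E_{\mathbb Q}[\pi_t(\varphi)T(\dot z)]=\mathbb E_{\mathbb Q}\operatorname{Cov}^Y(\varphi(X_t),\xi_t(z)),\tag{19}$$

$$\mathbb E_{\mathbb Q}\big[\pi_t(\varphi)\big(T(\dot z)^2-\|\dot z\|^2_{L^2}\big)\big]=\mathbb E_{\mathbb Q}\operatorname{Cov}^Y\big(\varphi(X_t),(\xi_t(z)-\mathbb E^Y\xi_t(z))^2\big).\tag{20}$$

Differentiation is justified because the derivatives are posterior cumulants. By (17) and the Cameron–Martin formula, their $L^2(\mathbb Q)$ norms are locally bounded in $\lambda$.

In both parts, we may assume that the estimator has finite error and that $n$ is large.

**Proof of part 2.** Take $\varphi=\gamma$. Choose $I$ so close to $t$ that $\mathbb E_{\mathbb Q}\operatorname{Cov}^Y(\gamma(X_t),\gamma(X_r))>0$ for $r\in I$. Denote the quantity in (20) by $\mathcal Q(\dot z)$.

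Let $(z_N)$ be any sequence as in Proposition 3. Along the subsequence given there, for each $y\in\mathcal C^\alpha$ and each bounded $\mathcal F_1$-measurable $A$,

$$\mathbb E^y[A\,\xi_t(z_N)]\to0,\qquad\mathbb E^y[A\,\xi_t(z_N)^2]\to\mathbb E^y[A\Sigma].$$

By (17), the variables $\mathbb E^Y[\xi_t(z_N)^2]$ are bounded in $L^2(\mathbb Q)$. Hence

$$\mathcal Q(\dot z_N)\to\mathbb E_{\mathbb Q}\operatorname{Cov}^Y(\gamma(X_t),\Sigma)>0.$$

Every normalized sequence has such a subsequence. Therefore, for all large $N$,

$$\mathcal Q(\dot z)\ge cN^{-1-2H}\|\dot z\|_{L^2}^2\qquad\text{for all }z\in E_N .$$

Take $N=2n$. The space $\{\dot z:z\in E_N\}$ contains orthonormal vectors $e_1,\dots,e_n$ that are orthogonal to $g_1,\dots,g_n$. Put $S=\sum_j(T(e_j)^2-1)$. Under $\mathbb Q$, this variable is centred and independent of $\hat\pi$, and $\|S\|_{L^3(\mathbb Q)}\le C\sqrt n$. Hölder's inequality and (17) give

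$$c\,n^{-2H}\le\sum_j\mathcal Q(e_j)=\mathbb E_{\mathbb Q}\big[(\pi_t(\gamma)-\hat\pi(\gamma))S\big]\le C\sqrt n\,\|\mathcal W_1(\pi_t,\hat\pi)\|_2.\qquad∎$$

**Proof of part 3.** Choose a coordinate $\varphi=h_i$ for which $h_i(X_t)$ is not constant, and put

$$\chi(v)=\mathbb E_{\mathbb Q}\operatorname{Cov}^Y(\varphi(X_t),\varphi(X_v)),\qquad 0\le v\le t .$$

This function is continuous, with $\chi(0)=0<\chi(t)$.

Apply Lemma 1 in the $i$-th coordinate to $g=g_0(\cdot-\delta)-g_0$, where $g_0$ is supported in $[0,t-\delta]$. Lemma 2, (17) and duality give

$$\|\chi(\cdot+\delta)-\chi\|_{L^2(0,t-\delta)}\le C\omega(\delta)=C\delta.$$

So $\chi$ is absolutely continuous and non-constant. Its derivative is therefore non-zero on a set of positive measure. Hence there are a set $E$ of positive measure and constants $c_0,\delta_0>0$ such that

$$|\chi(s)-\chi(v)|\ge c_0|s-v|\qquad\text{for }s\in E,\ |s-v|\le\delta_0 .$$

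Let $J$ be an interval of length at most $\delta_0$ and let $a\in\mathbb R$. The set $\{s\in E\cap J:|\chi(s)-a|\le c_0|E\cap J|/4\}$ has diameter at most $|E\cap J|/2$. It follows that $\int_J|\chi-a|^2\ge c_0^2|E\cap J|^3/32$.

Let $P$ be the projection onto the step functions determined by the $n$ query times. Subdivide their cells into at most $n+C$ intervals of length at most $\delta_0$. Summing the last bound and using convexity gives $\|\chi-P\chi\|_{L^2}\ge c/n$.

Finally, put $S=\int_0^t(\chi-P\chi)\,dY^i$. Under $\mathbb Q$, it is a centred Gaussian variable independent of $\hat\pi$. By (19), Hölder's inequality and (17),

$$\|\chi-P\chi\|_{L^2}^2=\mathbb E_{\mathbb Q}\big[(\pi_t(\varphi)-\hat\pi(\varphi))S\big]\le C\|\chi-P\chi\|_{L^2}\,\|\mathcal W_1(\pi_t,\hat\pi)\|_2.\qquad∎$$

## Appendix A Supplementary Material

**Proof of Proposition 4.** The image of $F$ is compact. Cover it by finitely many open $\mathcal W_2$-balls of radius $\varepsilon$ whose centres $\mu_i$ are finitely supported, in the given ball if there is one. Let $(\chi_i)$ be a subordinate partition of unity. By convexity of $\mathcal W_2^2$, the mixture $\sum_i\chi_i(F(t,y))\mu_i$ is within $\varepsilon$ of $F(t,y)$.

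Write this mixture as $\sum_jw_j(t,y)\delta_{x_j}$. After an arbitrarily small perturbation, all its weights are positive. Each $\log w_j$ is continuous and depends only on $t$ and $(y_{t\wedge s})_{s\in S}$. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in finitely many of these coordinates. ReLU MLPs approximate such polynomials uniformly on compact sets [22]. Applying the softmax function completes the proof. ∎
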